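# THE WORST-CASE VARIANCE OF AVERAGED RANDOM PROJECTION: A THREE-HALVES LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Gu and Wang proposed to stabilize random constraint projection by averaging $M$ projections per iteration. Adding up one-step variances over $k$ iterations gives a bound of order $1/(Mk)$. We determine how far this bound can be improved. For a 1-strongly convex, $L$-smooth objective on $\Re^n$, with exact gradients, stepsizes $1/(t+L)$ and linearly regular constraints, the worst-case variance of the $k$th iterate has order

$$\frac1{Mk}\min\Big\{1,\ \sqrt{\frac n{Mk}}+\frac nk\Big\}$$

for all $n\ge3$, $k\ge2$ and $M\ge1$. Here the regularity constant and the gradient bound are fixed, while $L$ and the number of constraints are arbitrary. In fixed dimension and for $M\le k$, the order is therefore $(Mk)^{-3/2}$. The example attaining this term has $L=k$. For a quadratic objective with $L=M=1$ in $\Re^3$, we show that the best uniform decay exponent lies between $3/2$ and $8/5$.

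***Index Terms—*** Random Projection Method, Variance, Lower Bound, Coupling, Superconcentration

## 1. INTRODUCTION

Random projection methods (see [2, 3]) address the problem

$$\min_x\ F(x)\qquad\text{s.t. } x\in X=\cap_{i=1}^m X_i, \tag{1}$$

where the $X_i\subset\Re^n$ are closed and convex. Each gradient step is followed by a projection onto one sampled set. The *Incremental Constraint Averaging Projection Method* (ICAPM) of Liu, Gu and Wang [1] averages $M$ such projections, in order to make the iterates more stable.

Theorem 2 of [1] supports this by bounding the conditional variance of one iteration. The part due to constraint sampling is proportional to $1/M$. A user who runs the method twice, however, observes the total variance

$$\mathrm{Var}[x_k]=\mathbf E\|x_k-\mathbf Ex_k\|^2 .$$

For smooth strongly convex $F$, the usual contraction argument (see [11]) adds up the one-step variances and gives $O(1/(Mk))$. This is the rate of a sample mean, so one might expect it to be exact.

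Later analyses of multi-constraint projection (see [4, 5]) bound the optimality and feasibility errors. Anderson et al. [6] bound the variance of the squared error for randomized Kaczmarz and related methods. The closest work on run-to-run deviation is that of Ahn et al. [7]. For strongly convex problems with noisy gradients, they show that $1/k$ is the right order, and that without smoothness this holds however small the noise is. We know of no earlier result giving the order of the variance caused by constraint sampling.

In this paper, we show that projection noise accumulates differently from gradient noise. With exact gradients and a smooth strongly convex objective, the bound $1/(Mk)$ is sharp when $n\ge k$, but too large when $n\ll k$. In fixed dimension the worst case is

$$(Mk)^{-3/2}+(Mk^2)^{-1}.$$

Thus the iterates superconcentrate, in the sense of [12]. We prove matching upper and lower bounds in $n$, $k$ and $M$ simultaneously, for the class specified in Section 2.

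The upper bound combines a new inequality for two batches of projections with Marton's coupling [8]. Transport estimates of a similar shape appear in [10] for a different problem. The exponent is related to the classical fact that a nonconvex Lipschitz function of $N$ random bits can fluctuate on the scale $N^{1/4}$ (see [9]).

**Outline** Section 2 states the algorithm and the assumptions. Section 3 compares two runs of ICAPM. Section 4 proves the upper and lower bounds. Section 5 gives an example with a quadratic objective.

## 2. PRELIMINARIES

We study Algorithm 2 of [1] with exact gradients and a constant batch size.

> **Algorithm 1: ICAPM.** For $t=0,1,2,\ldots$
>
> **(1)** Set $y_{t+1}=x_t-\alpha_t\nabla F(x_t)$, where $\alpha_t=1/(t+L)$.
>
> **(2)** Draw $\omega_{t,1},\ldots,\omega_{t,M}$ independently and uniformly from $\{1,\ldots,m\}$.
>
> **(3)** Set $x_{t+1}=\frac1M\sum_{s=1}^M\Pi_{\omega_{t,s}}y_{t+1}$.

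We use the following notation:

- $\Pi_i$ and $\Pi_X$ are the projections onto $X_i$ and $X$. The list $X_1,\ldots,X_m$ may contain repetitions.
- $d_i(x)$ and $d(x)$ are the distances from $x$ to $X_i$ and $X$.
- $C$ and $c$ are positive absolute constants whose values may change.

**Assumption 1.** *(Basic Assumptions)*

(a) $F$ is 1-strongly convex, $\nabla F$ is $L$-Lipschitz with $L\ge1$, and $\|\nabla F\|\le G$ on $X$, where $G>0$.

(b) $X$ is nonempty, and for some $\kappa\ge1$ we have $d(x)^2\le\frac\kappa m\sum_{i=1}^m d_i(x)^2$ for all $x$.

(c) The point $x_0$ is deterministic and $(L-1)d(x_0)\le G$.

The regularity condition (5) of [1] implies (b) with $\kappa=m\eta$. For $L=1$, condition (c) is void and the stepsize is that of Theorem 3 in [1]. Since $\alpha_t\le1/L$, the gradient step is $(1-\alpha_t)$-Lipschitz.

## 3. COMPARING TWO RUNS OF ICAPM

Assumption 1 holds throughout this section.

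### 3.1. Distance to the Feasible Set

Define $D_t=(t+L)d(y_{t+1})/G$ and $u_t=(D_t-4\kappa)_+$.

**Lemma 1** (Feasibility). *For every $t\ge0$, $\|u_t\|_{L^4}\le5\kappa e^{-M/(32\kappa)}$.*

*Proof.* Compare the gradient steps from $x_t$ and from $\Pi_Xx_t$. This gives $d(y_{t+1})\le(1-\alpha_t)d(x_t)+\alpha_tG$, that is,

$$D_t\le(t+L-1)d(x_t)/G+1 .$$

In particular $u_0=0$.

Write $y=y_{t+1}$. Let $B$ be the average of $d_i(y)^2/d(y)^2$ over the batch, with $B=1$ if $d(y)=0$. Given the past, $B$ is an average of $M$ independent variables in $[0,1]$ with mean at least $1/\kappa$.

We have $\|\Pi_iy-\Pi_Xy\|^2\le d(y)^2-d_i(y)^2$. By convexity, $d(x_{t+1})^2\le(1-B)d(y)^2$. Hence $D_{t+1}\le(1-B/2)D_t+1$, and so

$$u_{t+1}\le(1-B/2)u_t+\mathbf 1\{B<1/(2\kappa)\}.$$

By Chernoff's bound, the event on the right has conditional probability at most $e^{-M/(8\kappa)}$. Also $(1-B/2)^4\le1-\frac{15}{16}B$ by convexity. Minkowski's inequality now gives

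$$\|u_{t+1}\|_{L^4}\le\Big(1-\frac1{5\kappa}\Big)\|u_t\|_{L^4}+e^{-M/(32\kappa)},$$

and the claim follows by induction. □

### 3.2. Two Batches of Projections

**Lemma 2** (Two Batches). *Let $y,y'\in\Re^n$ and $r=(d(y)+d(y'))/2$. There are vectors $\delta_i$ and scalars $f_i$, determined by $y,y'$ and satisfying $|f_i|\le r\|\delta_i\|$, with the following property. Suppose the lists $(i_s)_{s\le M}$ and $(i'_s)_{s\le M}$ differ in $j$ positions. Then $x=\frac1M\sum_s\Pi_{i_s}y$ and $x'=\frac1M\sum_s\Pi_{i'_s}y'$ satisfy*

$$\|x-x'\|^2\le\|y-y'\|^2+\frac1M\sum_{s=1}^M\Big[2(f_{i'_s}-f_{i_s})-\frac{\|\delta_{i_s}\|^2+\|\delta_{i'_s}\|^2}4\Big]+\frac{12r^2j^2}{M^2}. \tag{2}$$

*Proof.* Put $a_i=y-\Pi_iy$ and $b_i=y'-\Pi_iy'$, and define

$$\delta_i=a_i-b_i,\qquad w_i=(a_i+b_i)/2,\qquad f_i=\langle w_i,\delta_i\rangle .$$

Then $\|w_i\|\le r$. We have $y-y'=\delta_i+(\Pi_iy-\Pi_iy')$. The projection inequalities give

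$$\langle a_i,\Pi_iy-\Pi_iy'\rangle\ge0\ge\langle b_i,\Pi_iy-\Pi_iy'\rangle .$$

Therefore $\langle a_i,y-y'\rangle\ge f_i+\frac12\|\delta_i\|^2$ and $\langle b_i,y-y'\rangle\le f_i-\frac12\|\delta_i\|^2$.

Now $x-x'=y-y'-\Delta$, where $\Delta=\frac1M\sum_s(a_{i_s}-b_{i'_s})$. Let $T=\frac1M\sum_s(\|\delta_{i_s}\|^2+\|\delta_{i'_s}\|^2)$. The preceding inequalities give

$$-2\langle\Delta,y-y'\rangle\le\frac2M\sum_s(f_{i'_s}-f_{i_s})-T .$$

Moreover,

$$\Delta=\frac1{2M}\sum_s(\delta_{i_s}+\delta_{i'_s})+\frac1M\sum_s(w_{i_s}-w_{i'_s}).$$

The first term has squared norm at most $T/2$, and the second has norm at most $2rj/M$. Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we get $\|\Delta\|^2\le\frac34T+12r^2j^2/M^2$. Expanding $\|y-y'-\Delta\|^2$ proves (2). □

### 3.3. The Effect of Conditioning

The next lemma limits how far a given amount of information about the samples can move the mean of $x_k$.

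**Lemma 3** (Conditioning). *Let $J$ be a function of the $Mk$ indices drawn in the first $k$ iterations, and let $H$ be its entropy in nats. Then*

$$\mathrm{Var}\big[\mathbf E[x_k\mid J]\big]\le\frac{C\kappa^3G^2}{k^2}\Big(\frac{\sqrt{kH}}{M^{3/2}}+\frac HM\Big). \tag{3}$$

*Proof.* **Step 1: the coupling.** Draw $J$ first. Then generate two index sequences, unprimed and primed, one position at a time.

At each position, let $P$ be the uniform law. Let $Q$ be the conditional law of the next index given $J$ and the preceding primed indices. Draw the pair of indices from a maximal coupling of $P$ and $Q$.

Both sequences are i.i.d. uniform. The unprimed sequence is independent of $J$, while the primed sequence has the original joint law with $J$. For the two resulting runs, Jensen's inequality gives

$$\mathrm{Var}\big[\mathbf E[x_k\mid J]\big]\le\mathbf E\|x_k-x_k'\|^2. \tag{4}$$

At each position, put $\theta^2=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. Let $\nu$ be the total variation distance between $P$ and $Q$, which is the conditional probability that the two indices differ. We use the standard inequalities $\nu\le\theta$, $\theta^2\le2$ and $\theta^2\le\mathrm{KL}(Q\|P)$.

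Let $\mathscr G_t$ contain $J$ and both sequences before iteration $t$. Define $\gamma_t=\mathbf E[\sum_{s=1}^M\theta_s^2\mid\mathscr G_t]$, where the sum runs over batch $t$. The chain rule for relative entropy gives

$$\sum_{t<k}\mathbf E\gamma_t\le H. \tag{5}$$

**Step 2: one iteration.** Condition on $\mathscr G_t$ and apply Lemma 2 to $y_{t+1}$ and $y'_{t+1}$. At one position of the batch, put $S=\sum_i(P(i)+Q(i))\|\delta_i\|^2$. By Cauchy–Schwarz,

$$\sum_i(Q(i)-P(i))f_i\le\theta r\sqrt{2S}.$$

Given all earlier positions, the bracket in (2) therefore has mean at most $2\theta r\sqrt{2S}-S/4\le8r^2\theta^2$.

Next, $j-\sum_s\nu_s$ is a sum of martingale differences with conditional variances at most $\nu_s$. Hence

$$\mathbf E[j\mid\mathscr G_t]\le\sqrt{M\gamma_t},\qquad \mathbf E[j^2\mid\mathscr G_t]\le2M\gamma_t+2\sqrt{M\gamma_t}.$$

We also have $j^2\le Mj$ and $\gamma_t\le2M$. Thus (2) yields two bounds:

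$$\mathbf E\big[\|x_{t+1}-x'_{t+1}\|^2\mid\mathscr G_t\big]-\|y_{t+1}-y'_{t+1}\|^2\le r^2\min\Big\{\frac{32\gamma_t}M+\frac{24\sqrt{\gamma_t}}{M^{3/2}},\ 24\sqrt{\frac{\gamma_t}M}\Big\}. \tag{6}$$

**Step 3: summation.** Put $R_t=(t+L-1)^2\|x_t-x_t'\|^2/G^2$. Contraction of the gradient step gives $(t+L)^2\|y_{t+1}-y'_{t+1}\|^2/G^2\le R_t$. Also $(t+L)r/G=\bar D:=(D_t+D_t')/2$.

If $\bar D\le8\kappa$, we use the first bound in (6). Otherwise $\bar D\le2(\bar D-4\kappa)\le u_t+u_t'$, and we use the second. Lemma 1 applies to both runs, so

$$\mathbf E\big[(u_t+u_t')^2\sqrt{\gamma_t}\big]\le100\kappa^2e^{-M/(16\kappa)}\sqrt{\mathbf E\gamma_t}\le\frac{1600\kappa^3}M\sqrt{\mathbf E\gamma_t}.$$

It follows that

$$\mathbf ER_{t+1}\le\mathbf ER_t+C\kappa^3\Big(\frac{\mathbf E\gamma_t}M+\frac{\sqrt{\mathbf E\gamma_t}}{M^{3/2}}\Big).$$

Sum over $t<k$, starting from $R_0=0$. Then (4), (5) and Cauchy–Schwarz give (3). □

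## 4. STABILITY ANALYSIS

Define

$$\Phi(n,k,M)=\frac1{Mk}\min\Big\{1,\ \sqrt{\frac n{Mk}}+\frac nk\Big\}.$$

### 4.1. Upper Bound

**Theorem 1** (Total Variance). *Let Assumption 1 hold, and let $\{x_t\}$ be generated by Algorithm 1. For all $n,k,M\ge1$,*

$$\mathrm{Var}[x_k]\le C\kappa^3G^2\,\Phi(n,k,M).$$

*Proof.* Write $V_t=\mathrm{Var}[x_t]$. The map $x_t\mapsto\mathbf E[x_{t+1}\mid x_t]$ is $(1-\alpha_t)$-Lipschitz, and the conditional variance of $x_{t+1}$ is at most $d(y_{t+1})^2/M$. By the law of total variance and Lemma 1,

$$(t+L)^2V_{t+1}\le(t+L-1)^2V_t+81\kappa^2G^2/M .$$

Hence $V_k\le81\kappa^2G^2/(Mk)$, which is the first branch of the minimum.

For the second branch, assume $V=V_k>0$ and put $a=\sqrt{V/n}$. Let $J\in\mathbb Z^n$ be obtained by rounding each coordinate of $(x_k-\mathbf Ex_k)/a$ to a nearest integer. Then $\|x_k-\mathbf Ex_k-aJ\|^2\le V/4$, and therefore

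$$\mathrm{Var}\big[\mathbf E[x_k\mid J]\big]\ge3V/4 .$$

Moreover, $\mathbf E\|J\|_1\le\sqrt{nV}/a+n/2=3n/2$. Gibbs' inequality, applied with the probability mass function $3^{-n}2^{-\|z\|_1}$ on $\mathbb Z^n$, bounds the entropy of $J$ by $n\log3+\frac{3n}2\log2\le3n$. Lemma 3 completes the proof. □

The bound depends on $m$ only through $\kappa$, and it does not depend on $L$. We have not optimized the power of $\kappa$.

### 4.2. Matching Lower Bound

**Theorem 2** (Sharpness). *For all $n\ge3$, $k\ge2$ and $M\ge1$, there is a problem in $\Re^n$ satisfying Assumption 1 with $\kappa=G=2$ and $L\in\{1,k\}$, for which Algorithm 1 has*

$$\mathrm{Var}[x_k]\ge c\,\Phi(n,k,M).$$

*Proof.* We give one example for each term of $\Phi$. In both, the constraint list consists of $2q$ sets $X_{i,\pm}\supset X$, $i=1,\ldots,q$, and $2q$ copies of $X$. Thus Assumption 1(b) holds with $\kappa=2$. Unused coordinates are set to zero in every constraint.

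The first coordinate is called $h$. We put $p=(1,0,\ldots,0)$ and start at $x_0=-2\rho p\in X$, with $\rho$ specified below. We repeatedly use the following fact:

$$\text{if } h\ge\|v-a\|,\text{ then }(h,v)\text{ projects onto the cone }\{h\le-\|v-a\|\}\text{ at its apex }(0,a). \tag{7}$$

**Example A: the term $n/k$.** Let $L=1$, $q=\min\{n-1,k\}$ and $\rho=1/(4k)$. For $x=(h,z)\in\Re\times\Re^q$, define $F(x)=\frac12\|x-p\|^2$ and

$$X=\{h=-2\rho,\ \|z\|_\infty\le\rho\},\qquad X_{i,\pm}=\{h\le-|z_i\mp\rho|\}.$$

Clearly $\|\nabla F\|\le2$ on $X$.

Suppose that $t<k$, $h_t\in[-2\rho,0]$ and $\|z_t\|_\infty\le\rho$. Since $\alpha_t\ge4\rho$, the first coordinate of $y_{t+1}$ is at least $2\rho$. By (7), projection onto $X_{i,\pm}$ sets $(h,z_i)=(0,\pm\rho)$. Projection onto $X$ changes only $h$. So the supposed bounds persist, and

$$z_{t+1,i}=(1-\pi^+-\pi^-)\frac t{t+1}z_{t,i}+\rho(\pi^+-\pi^-),$$

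where $\pi^\pm$ is the fraction of the batch equal to $X_{i,\pm}$.

These fractions are independent of $z_t$, and $\mathbf Ez_t=0$. Also $\mathbf E(\pi^++\pi^-)=1/(2q)$ and $\mathbf E(\pi^+-\pi^-)^2=1/(2qM)$. Hence

$$\mathbf E\|z_k\|^2\ge\frac{\rho^2}{2M}\sum_{t=1}^k\Big(\frac tk\Big)^2\Big(1-\frac1{2q}\Big)^{2(k-t)}.$$

At least $q/2$ terms have $k-t\le q/2$, and each of them is at least $1/8$. Therefore

$$\mathrm{Var}[x_k]\ge\frac q{512Mk^2}\ge\frac c{Mk}\min\Big\{1,\frac nk\Big\}. \tag{8}$$

**Example B: the term $\sqrt{n/(Mk)}$.** The idea is to store the outcome of each batch on a lattice. The objective then converts it into one step of a random walk.

Let $L=k$, $q=\min\{\lfloor(n-1)/2\rfloor,Mk\}$, and

$$\rho=\frac1{8k},\qquad \beta=\sqrt{\frac{M(k-1)}{2q}}\ge\frac12,\qquad Z=\frac{\rho\sqrt\beta}{2M}\ge\frac\rho{4M}.$$

From these definitions,

$$\frac{\sqrt q}{512(Mk)^{3/2}}\le qZ^2\le1. \tag{9}$$

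Let $g:\Re\to\Re$ be a convex function whose derivative equals $j$ on $[j-\frac14,j+\frac14]$ for every integer $j$, and is affine between these intervals. Thus $g'$ is 2-Lipschitz. For $x=(h,v,z)\in\Re\times\Re^q\times\Re^q$, define

$$F(x)=\frac12\|x-p\|^2+\frac{k\rho^2}{8M^2}\sum_{i=1}^q g\Big(\frac{Mv_i}\rho+\frac{z_i}{4Z}\Big),$$

$$X=\{h=-2\rho,\ v=0,\ \|z\|_\infty\le Z\},\qquad X_{i,\pm}=\{h\le-\|v\mp\rho e_i\|,\ \|z\|_\infty\le Z\},$$

where $e_i$ is the $i$th unit vector of $\Re^q$.

The function $F$ is 1-strongly convex. Its gradient is Lipschitz with constant at most

$$1+\frac{k\rho^2}{4M^2}\Big(\frac{M^2}{\rho^2}+\frac1{16Z^2}\Big)\le1+\frac k2\le L .$$

If $v=\rho\xi/M$ with $\xi\in\mathbb Z^q$, and $\|z\|_\infty\le Z$, then each argument of $g$ lies within $1/4$ of $\xi_i$. At such a point,

$$\nabla F(x)=\big(h-1,\ (1+k/8)v,\ z+\varepsilon\xi\big),\qquad\text{where }\varepsilon=\frac{kZ}{8\beta}. \tag{10}$$

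By (9) and (10), $\|\nabla F\|\le2$ on $X$.

We claim that for $t\le k$ we have $h_t\in[-2\rho,0]$, $\|z_t\|_\infty\le Z$ and $v_t=\rho\xi_t/M$, where $\xi_t\in\mathbb Z^q$ and $\|\xi_t\|_1\le M$. This holds at $t=0$ with $\xi_0=0$.

Suppose it holds at some $t<k$. Since $4\rho\le\alpha_t\le1/k$, formula (10) shows that $y_{t+1}$ has $h\ge2\rho$ and $\|v\|\le\rho$. By (7), projection onto $X_{i,\pm}$ gives $(h,v)=(0,\pm\rho e_i)$. Projection onto $X$ gives $(h,v)=(-2\rho,0)$. All projections clip the coordinates of $z$ to $[-Z,Z]$. This proves the claim.

It also shows that $\xi_1,\ldots,\xi_k$ are independent. Each is a sum of $M$ independent vectors that equal $\pm e_i$ with probability $1/(4q)$ each, and $0$ otherwise. Moreover,

$$z_{t+1}=\mathrm{clip}\big((1-\alpha_t)z_t-\alpha_t\varepsilon\xi_t\big).$$

By symmetry, $\mathbf Ez_k=0$.

Fix $i$. Put $S_t=\sum_{s=1}^t\xi_{s,i}$ and $S^*=\max_{t<k}|S_t|$. On the event $\{S^*\le8\beta\}$, induction gives $z_{t+1,i}=-\varepsilon S_t/(t+k)$ for all $t<k$, because these values lie in $[-Z,Z]$.

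We have $\mathbf ES_{k-1}^2=\beta^2$ and $\mathbf ES_{k-1}^4\le3\beta^4+\beta^2\le7\beta^4$. Doob's inequality gives $\mathbf E(S^*)^4\le32\beta^4$. Hence

$$\mathbf E[S_{k-1}^2;\,S^*>8\beta]\le\frac{\mathbf E(S^*)^4}{64\beta^2}\le\frac{\beta^2}2 .$$

It follows that $\mathbf Ez_{k,i}^2\ge\varepsilon^2\beta^2/(8k^2)=Z^2/512$. Summing over $i$ and using (9), we obtain

$$\mathrm{Var}[x_k]\ge\frac c{Mk}\min\Big\{1,\sqrt{\frac n{Mk}}\Big\}. \tag{11}$$

The larger of the bounds (8) and (11) is at least $c\,\Phi(n,k,M)$. □

For fixed $\kappa\ge2$ and $G=2$, Theorems 1 and 2 describe the worst-case benefit of averaging over this class:

- If $n\ge k$, the order is $1/(Mk)$. Adding up one-step variances loses only a constant.
- If $n<k$, the order is $\sqrt n\,(Mk)^{-3/2}$ up to $M=k/n$, and $n/(Mk^2)$ beyond it.
- In fixed dimension $n\ge3$, a batch of order $k^{1/3}$ is necessary and sufficient to guarantee variance $O(1/k^2)$. The summed one-step bound asks for a batch of order $k$.

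## 5. AN EXAMPLE WITH A QUADRATIC OBJECTIVE

Example B uses an ill-conditioned objective. One may ask whether, for a quadratic objective in fixed dimension, the variance is simply of the order $\alpha_k^2\approx k^{-2}$. It need not be, because the constraints alone can generate the random walk.

**Theorem 3** (Quadratic Objective). *Let $F(x)=\frac12\|x-(1,0,0)\|^2$ on $\Re^3$, and let $L=M=1$. For every sufficiently large $k$, there are constraints satisfying Assumption 1 with $\kappa=G=2$, for which Algorithm 1 started at $x_0=0$ has*

$$\max\{\mathrm{Var}[x_k],\mathrm{Var}[x_{2k}]\}\ge\frac c{k^{8/5}(\log k)^6}.$$

*Proof.* Put $\Lambda=\log k$ and

$$\tau=\lceil k^{1/5}\rceil,\quad \rho=\frac1{16k},\quad \lambda=k^{-1/5}\Lambda^{-2},\quad \varepsilon=k^{-2/5}\Lambda^{-3},\quad Z=k^{-4/5}.$$

Note that $\varepsilon Z=o(\lambda\rho)$. For $x=(h,v,z)$, define

$$X=\{|v|\le\rho,\ |z|\le Z,\ -\rho\le h\le-|\lambda v+\varepsilon z|\},\qquad X_\pm=\{h\le2\rho-|v\mp\rho|\}.$$

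The list consists of $X_+$, $X_-$ and $2\tau-2$ copies of $X$. Since $X\subset X_\pm$, Assumption 1 holds with $\kappa=G=2$. Call a step that samples $X_\pm$ a *refresh* with sign $\pm1$.

**Step 1: the projections.** Suppose that $t<2k$, $h_t\in[-\rho,2\rho]$, $|v_t|\le\rho$ and $|z_t|\le Z$. Since $\alpha_t\ge8\rho$, the first coordinate of $y_{t+1}$ is at least $7\rho$. By a translate of (7), a refresh gives $x_{t+1}=(2\rho,\pm\rho,(1-\alpha_t)z_t)$. Hence the supposed bounds hold up to time $2k$.

When $X$ is sampled, the projection satisfies $h_{t+1}=-|\lambda v_{t+1}+\varepsilon z_{t+1}|\in[-2\lambda\rho,0]$. In particular, the constraint $h\ge-\rho$ is inactive. The optimality conditions give

$$v_{t+1}=\mathrm{clip}\big((1-\alpha_t)v_t-\mu_t\sigma_t\lambda\big),\qquad z_{t+1}=\mathrm{clip}\big((1-\alpha_t)z_t-\mu_t\sigma_t\varepsilon\big).$$

Here the clipping is to $[-\rho,\rho]$ and $[-Z,Z]$, the number $\sigma_t$ is a subgradient of $|\cdot|$ at $\lambda v_{t+1}+\varepsilon z_{t+1}$, and

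$$(t+1)\mu_t=1+th_t-(t+1)h_{t+1}. \tag{12}$$

For $k\le t<2k$ we have $0<\mu_t\le2/k$.

Put $U_t=tz_t$. A refresh leaves $U_t$ unchanged. Any other step subtracts $\varepsilon\sigma_t(t+1)\mu_t$ from it, unless $z$ is clipped.

**Step 2: conditioning.** The reflection $(v,z)\mapsto(-v,-z)$ shows that $\mathbf Ez_k=0$. If $\mathrm{Var}[x_k]\ge Z^2/8$, we are done. Otherwise $|z_k|\le Z/2$ with probability at least $1/2$.

The refreshes split the remaining steps of $[k,2k)$ into an initial run and one run after each refresh. With probability $1-o(1)$, there are at most $2k/\tau$ refreshes, and every run has length at most $2\tau\Lambda$. The first claim follows from Chebyshev's inequality and the second from a union bound.

Condition on a history up to time $k$ with $|z_k|\le Z/2$, and on a set of refresh times with these two properties. The refresh signs $s_j$ remain independent and uniform.

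Let the run after refresh $j$ start at time $t_j$ and have length $\ell_j$. Put $w_j=\ell_j+2\rho t_j$ if $\ell_j\ge1$, and $w_j=0$ otherwise. Then $\ell_j\le w_j\le2\ell_j$. Since $3k/4\le\sum_j\ell_j\le k$, Cauchy–Schwarz and the bound on the run lengths give

$$k\tau/4\le\sum_jw_j^2\le8k\tau\Lambda. \tag{13}$$

**Step 3: the random walk.** During run $j$, the coordinate $v$ starts at $s_j\rho$ and moves by at most $2\tau\Lambda(\rho+2\lambda)/k=o(\rho)$. Because $\varepsilon Z=o(\lambda\rho)$, we have $\sigma_t=s_j$ throughout the run. By (12), the sum of $(t+1)\mu_t$ over the run telescopes to $w_j+O(\lambda)$.

The initial run and any unfinished run contribute $O(\tau\Lambda)$. Also $\tau\Lambda+\lambda k/\tau=o(\sqrt{k\tau})$. Thus, until $z$ is first clipped,

$$U_t=U_k-\varepsilon\sum_{j\text{ completed by time }t}s_jw_j+o\big(\varepsilon\sqrt{k\tau}\big), \tag{14}$$

uniformly in $t\in[k,2k]$ and in the signs.

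By (13) and Kolmogorov's inequality, with probability $1-o(1)$ all partial sums in (14) are at most $\Lambda\sqrt{k\tau}$ in absolute value. We have $\varepsilon\Lambda\sqrt{k\tau}=o(kZ)$ and $|U_k|\le kZ/2$. So on this event $z$ is never clipped, and (14) holds up to $t=2k$.

The Paley–Zygmund inequality and (13) show that each of the two events $\pm\sum_js_jw_j\ge\sqrt{k\tau}/4$ has probability at least $3/32$. The conditional variance of $z_{2k}=U_{2k}/(2k)$ is therefore at least

$$c\,\varepsilon^2\tau/k\ge c\,k^{-8/5}\Lambda^{-6}.$$

The conditioning event has probability at least $1/2-o(1)$, so the law of total variance completes the proof. □

For this objective and $M=1$, Theorem 1 gives $O(k^{-3/2})$, while Theorem 3 excludes every uniform bound $O(k^{-a})$ with $a>8/5$. We do not determine the exact exponent in this subclass.

## 6. CONCLUSION

We determined the worst-case variance of ICAPM for smooth strongly convex objectives with exact gradients, uniformly over the smoothness constant. For fixed regularity and gradient bounds, Theorems 1 and 2 agree up to constants for every dimension $n\ge3$, horizon $k\ge2$ and batch size. In fixed dimension, the variance decays like the $3/2$ power of the total number of projections until the batch size reaches the horizon. The examples depend on these three parameters, so they are worst-case statements rather than asymptotics for a single problem. The exact dependence on $\kappa$, and the exact exponent when $L$ is bounded, remain open.
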